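# Quickest detection of a switching Brownian drift without dynamic programming: uniform asymptotic optimality and its sharp rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quickest detection; Optimal stopping; Regime switching; Competitive ratio; Ehrhard's inequality

**Abstract.** A drift appears in a $d$-dimensional Brownian motion at an exponential time with rate $\lambda$. The drift is any bounded process independent of the change time and of the noise. It may, for instance, act on an unknown coordinate and be modulated by an observed or hidden regime. The risk is the false alarm probability plus $c$ times the expected delay. We study the rule that stops when the time integral of the posterior odds reaches $1/c$. For $L=\log(\lambda/c)\ge3$, we prove that its risk is at most $1+C\sqrt{\log L/L}$ times the optimal risk, where $C$ is an absolute constant. No ergodicity is assumed, and the optimum may be computed with advance knowledge of the observed regime path. The order is sharp as $c/\lambda\to0$: no rule that sees only the past of the regime has a better worst-case order, even for an on–off drift in one dimension. By contrast, the best constant threshold on the odds can lose an arbitrarily large factor.

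## 1. Introduction

How visible a fault is depends on the operating mode of the system in which it occurs. In a power network, the same line fault may leave a strong signature under one configuration and almost none under another. A detector must watch many possible faults while the quality of its information switches, often according to a law that is poorly known.

For one Brownian motion acquiring a constant drift, Shiryaev showed that it is optimal to stop when the posterior probability of a change reaches a threshold [2]. When the drift may appear in one of several coordinates, the threshold becomes a free boundary (Ernst and Peskir [3]). With Markovian switching there is a coupled system of free boundaries (Ernst and Mei [4]).

Our starting point is the work of Ernst, Ma, Nazari, Qian, Wang and Yin [1], who compute such boundaries by Markov chain approximation. Their motivating model, written here for $d$ coordinates, is
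$$dX^j_t=\mu(\alpha_t)\mathbf 1_{\{t\ge\theta,\ \beta=j\}}\,dt+dB^j_t,\qquad j=1,\dots,d,\tag{1.1}$$
where $\alpha$ is a Markov chain with $m_0$ states and generator $Q$. A grid of mesh $h$ has of order $m_0h^{-d}$ points, and $Q$ must be known. A hidden regime raises the dimension further. Neural network methods [5] and nested simulation [6] avoid the grid, but still need the law of the future regimes.

Asymptotic theory offers a different approach. Threshold rules are asymptotically optimal in general non-i.i.d. models [7,8], hidden Markov models [9] and mixture models [10]. These results fix the model and rely on a law of large numbers for the log-likelihood ratio. They cannot hold uniformly over hybrid models: for every $c$ and $\lambda$, two regimes suffice to make all constant thresholds arbitrarily bad (Example 6.2).

We show that an explicit rule is asymptotically optimal uniformly over all these models. If $Y_t$ denotes the posterior odds of a change, the rule is
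$$\tau^*=\inf\Big\{t:\ c\int_0^tY_s\,ds\ge1\Big\}.\tag{1.2}$$
We assume an exponential change time, a linear delay cost, and a bounded drift process independent of the change time and the noise. Put
$$\delta(L)=\sqrt{\log L/L}.$$

* If the optimal risk is at most $e^{-L}$ from every starting time, with $L\ge3$, then $\tau^*$ is optimal within the factor $1+C\delta(L)$ (Theorem 3.2). The constant is absolute, so it does not depend on $d$, $m_0$, $Q$ or $\mu$.
* With no condition on the optimal risk, the same bound holds for $L=\log(\lambda/c)\ge3$ (Corollary 3.3).
* As $c/\lambda\to0$, every rule that sees only the past of the regime loses a factor $1+\kappa\delta(\log(\lambda/c))$ on some regime path, where $\kappa>0$ is absolute (Theorem 3.5).

In (1.1) with observed regimes, $\tau^*$ requires $d$ scalar linear equations and does not use $Q$.

The form of (1.2) comes from online algorithms. It is the continuous-time version of the break-even rule of Ma and Tzamos [11] for a supermartingale generalization of ski rental [12], and the factor $2$ in Lemma 3.1 is essentially theirs. In their generality the factor cannot approach one. What is new here is that Gaussian noise and an exogenous drift force it to approach one, and the exact order at which it does so.

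The proof uses a refinement of the Gaussian case of Talagrand's convolution conjecture, proved by Eldan and Lee [14] and Lehec [15]. We obtain the refinement from Ehrhard's inequality [13], following the reduction used in [16,17]. We also restart a given detector at all times, an idea that goes back to Lorden [19].

The example in [1] has an exponential delay penalty and allows an atom of $\theta$ at zero. We do not treat the atom. For the exponential penalty the factor $2$ remains valid, but no rule is uniformly asymptotically optimal (Section 6.2).

Section 2 formulates the problem. Section 3 constructs the rule and states the main results, which are proved in Sections 4 and 5. Section 6 contains examples and remarks.

## 2. Formulation and basic setup

We observe
$$X_t=\int_0^t\mathbf 1_{\{s\ge\theta\}}S_s\,ds+B_t\tag{2.1}$$
under the following standing assumption.

**(H0)** The time $\theta$ is exponential with rate $\lambda>0$, $B$ is a standard $d$-dimensional Brownian motion, and $S$ is a bounded measurable $\mathbb R^d$-valued process. These three are independent.

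The bound on $S$ enters none of our estimates. The process $S$ is not observed, so hidden regimes and unknown fault locations are included. Let $(\mathcal F_t)$ be the filtration of $X$. For a stopping time $\tau$ and $c>0$, define
$$F(\tau)=\mathbb P(\tau<\theta),\qquad D(\tau)=\mathbb E(\tau-\theta)^+,\qquad J(\tau)=F(\tau)+cD(\tau),$$
and let $V=\inf_\tau J(\tau)$. Randomizing $\tau$ does not lower $V$.

Let $V_s$ be the value of the same problem with $S$ replaced by $S_{s+\cdot}$. Our second assumption says that reliable detection is possible from every starting time.

**(H1)** For some $L\ge3$, we have $V_s\le e^{-L}$ for all $s\ge0$.

Stopping at the deterministic time $\lambda^{-1}\log(1+\lambda/c)$ shows that, in every model,
$$V_s\le\frac c\lambda\log\Big(1+\frac\lambda c\Big).\tag{2.2}$$
Thus (H1) is automatic when $c/\lambda$ is small. Example 6.1 gives a sufficient condition that also allows $\lambda\ll c$.

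**Remark 2.1 (Observed regimes).** Suppose that a process $\alpha$ is also observed and that $S_t$ is a function of $t$, of $\alpha$ on $[0,t]$, and of a hidden random element $\beta$. Suppose that $\alpha,\beta,\theta,B$ are independent. Conditioning on the whole path of $\alpha$ gives a model satisfying (H0). Its value $V^\alpha$ is the optimal risk of an observer who knows that path in advance.

The posterior odds at time $t$ depend on $\alpha$ only through $[0,t]$. Hence $\tau^*$ is the same rule in the conditioned and original models. All bounds below apply path by path, provided (H1), where it is assumed, holds for almost every path. They can then be averaged, since $\mathbb EV^\alpha$ is at most the risk of any rule adapted to $(X,\alpha)$.

Let $\nu$ be the law of $S$ in $L^2_{\rm loc}$. Write $\mathbb P_\infty$ for Wiener measure and $\mathbb P_{h,u}$ for the law of $X$ given $S=h$ and $\theta=u$. For $t\ge u$, the density of $\mathbb P_{h,u}$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$ is
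$$\Lambda^h_{u,t}=\exp\Big(\int_u^th_s\cdot dX_s-\frac12\int_u^t|h_s|^2ds\Big).$$
By Bayes' formula, the posterior odds of $\{\theta\le t\}$ are
$$Y_t=\lambda\int_0^te^{\lambda(t-u)}\int\Lambda^h_{u,t}\,\nu(dh)\,du .$$
Conditioning on $(S,\theta)$ gives, for every stopping time $\tau$,
$$F(\tau)=\mathbb E_\infty e^{-\lambda\tau},\qquad \mathbb P(\theta\le t<\tau)=e^{-\lambda t}\,\mathbb E_\infty[Y_t;\ \tau>t].\tag{2.3}$$

Brownian scaling replaces $(\lambda,c)$ by $(1,c/\lambda)$ and preserves the risks, the assumptions and the rule (1.2). In the proofs in Sections 3–5 we therefore take $\lambda=1$. The letters $C$ and $\kappa$ denote positive absolute constants whose values may change.

## 3. The integrated-odds rule

### 3.1. Construction

Define
$$I_t=\int_0^tY_s\,ds,\qquad \tau_A=\inf\{t:I_t\ge A\},\qquad F_A=F(\tau_A),\qquad D_A=D(\tau_A).$$
The process $I$ is continuous and strictly increasing. The rule (1.2) is $\tau_{A_0}$ with $A_0=1/c$.

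**Lemma 3.1.** *Assume* (H0). *For every $A>0$ and every stopping time $\sigma$,*
$$D_A=\int_0^AF_a\,da,\qquad AF_A\le D_A\le D(\sigma)+AF(\sigma).\tag{3.1}$$
*Consequently $D_{KA}\le KD_A$ for $K\ge1$, and*
$$cD(\tau^*)\le V\le J(\tau^*)\le2V.\tag{3.2}$$

**Proof.** By (2.3), $D(\sigma)=\mathbb E_\infty\int_0^\sigma e^{-t}dI_t$. On every path,
$$\int_0^Ae^{-\tau_a}da=\int_0^{\tau_A}e^{-t}dI_t\le\int_0^\sigma e^{-t}dI_t+Ae^{-\sigma}.$$
Taking expectations gives the identity and the last inequality in (3.1). The other assertions follow because $a\mapsto F_a$ is nonincreasing. □

By (3.2), the excess risk of $\tau^*$ is at most its own false alarm probability. We shall show that this probability is a vanishing fraction of the delay cost, uniformly in the model.

### 3.2. Main results

**Theorem 3.2.** *There is an absolute constant $C$ such that, under* (H0) *and* (H1),
$$F(\tau^*)\le C\delta(L)\,cD(\tau^*),\qquad\text{and hence}\qquad J(\tau^*)\le\big(1+C\delta(L)\big)V.$$

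**Corollary 3.3.** *Assume* (H0) *and $\lambda/c\ge e^3$. Then*
$$J(\tau^*)\le\bigg(1+C\sqrt{\frac{\log\log(\lambda/c)}{\log(\lambda/c)}}\bigg)V.$$

**Proof.** For large $\lambda/c$, (2.2) gives (H1) with $L=\frac12\log(\lambda/c)$. In the remaining bounded range, use (3.2). □

To state the converse, we specify what a rule may know.

**Definition 3.4 (Online rule).** Let $d=1$ and $\mu_0>0$. An *on–off path* is a right-continuous function $\mu:[0,\infty)\to\{0,\mu_0\}$ with finitely many jumps on bounded intervals. Write $J_\mu$ and $V_\mu$ for the risk and value when $S=\mu$.

An *online rule* is a measurable time $\tau=\tau(\mu,X,\xi)$, where $\xi$ is an independent random element, such that $\{\tau\le t\}$ depends only on $\xi$ and on the restrictions of $\mu$ and $X$ to $[0,t]$. It may depend on $\lambda$, $c$ and $\mu_0$.

The rule $\tau^*$ is online.

**Theorem 3.5.** *There are absolute constants $\kappa,L_0>0$ with the following property. If $L=\log(\lambda/c)\ge L_0$, there is a $\mu_0$ such that every online rule $\tau$ satisfies*
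$$J_\mu(\tau)\ge\big(1+\kappa\delta(L)\big)V_\mu$$
*for some on–off path $\mu$.*

## 4. Uniform asymptotic optimality

We must bound $\mathbb P_\infty(I_t>A)$. Under $\mathbb P_\infty$, $I_t$ is a mixture of Gaussian likelihood ratios, and Section 4.1 improves Markov's inequality for such mixtures. The mean of $I_t$ is too large for this to apply directly, because it includes signals that would have been detected long before time $t$. Section 4.2 removes them.

### 4.1. A tail inequality for mixtures

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$. Ehrhard's inequality [13] states that the standard Gaussian measure $\gamma_n$ on $\mathbb R^n$ satisfies
$$\Phi^{-1}\big(\gamma_n((1-s)K_0+sK_1)\big)\ge(1-s)\Phi^{-1}(\gamma_n(K_0))+s\,\Phi^{-1}(\gamma_n(K_1))$$
for convex sets $K_0,K_1$ of positive measure and $0<s<1$.

**Lemma 4.1.** *Let*
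$$f=\int\exp\Big(\int_0^\infty g\cdot dX-\tfrac12\|g\|^2\Big)\rho(dg),$$
*where $\rho$ is a measure on $L^2([0,\infty);\mathbb R^d)$ of total mass at most $M>0$. If $\ell\ge4$, $a\ge e^\ell M$ and $R\ge e$, then*
$$a\,\mathbb P_\infty(f>a)\le11\sqrt{\frac{\log R}{\ell}}\;\mathbb E_\infty[f\wedge a]+\frac MR.\tag{4.1}$$

**Proof. Step 1: Reduction to finite dimension.** Let $(e_i)$ be an orthonormal basis of $L^2$, and put $Z_i=\int e_i\cdot dX$. The variable $f_n=\mathbb E_\infty[f\mid Z_1,\dots,Z_n]$ has the same form as $f$, with $g$ replaced by its projection on the span of $e_1,\dots,e_n$. By Hölder's inequality, $f_n$ is a finite log-convex function of $(Z_1,\dots,Z_n)$. Since $f_n\to f$ almost surely, Fatou's lemma and bounded convergence reduce (4.1) to the case $f=f_n$.

**Step 2: Comparison with a lognormal variable.** We may assume that $\mathbb P_\infty(f>a)=\bar\Phi(z)>0$. Markov's inequality gives $\bar\Phi(z)\le e^{-\ell}$. Since $\bar\Phi(x)\ge e^{-x^2}$ for $x\ge2$, we have $z\ge\sqrt\ell$.

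By Ehrhard's inequality, $G(x)=\Phi^{-1}(\mathbb P_\infty(\log f\le x))$ is concave. It is finite near $\log a$: it exceeds $-\infty$ there by Markov's inequality, and it is below $+\infty$ because a nonconstant convex function is unbounded above. Also $G(x)\to\infty$ as $x\to\infty$. Hence, for some $v\in(0,\infty)$,
$$G(x)\le z+(x-\log a)/v\qquad\text{for all }x.$$
This says that $f$ stochastically dominates $ae^{v(Z-z)}$, where $Z$ is standard normal.

**Step 3: Two cases.** Put $w=\sqrt{2\log R}$. If $v-z\ge w$, then
$$M\ge ae^{v^2/2-vz}=ae^{-z^2/2}e^{(v-z)^2/2}\ge a\bar\Phi(z)R.$$
If $v-z<w$, then
$$\mathbb E_\infty[f\wedge a]\ge a\int_0^\infty e^{-vs}\varphi(z-s)\,ds\ge a\varphi(z)\int_0^{1/w}e^{-ws-s^2/2}ds\ge\frac{z}{e^2w}\,a\bar\Phi(z).$$
Since $e^2\sqrt2<11$, (4.1) follows in both cases. □

### 4.2. Revealing intervals

Introduce the measure
$$m(dh,du,ds)=\mathbf 1_{\{0<u<s\}}\,e^{-u}\,\nu(dh)\,du\,ds.$$
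Then
$$I_t=\int\mathbf 1_{\{s\le t\}}e^s\Lambda^h_{u,s}\,dm,\qquad D(\sigma)=\int\mathbb P_{h,u}(\sigma\ge s)\,dm.\tag{4.2}$$

The next lemma converts any detector into one with many independent chances of success. It is here that we use the independence of $S$ and $\theta$: a drift that began earlier looks, on a later interval, exactly like one that began at the start of that interval.

**Lemma 4.2.** *Let $\sigma$ be a stopping time. There are events $E_t\in\mathcal F_t$, increasing in $t$, and a deterministic measurable function $N(h,u,s)\in\{0,1,\dots,\infty\}$ such that*

(i) $\mathbb P_\infty(E_t)\le4\,\mathbb P_\infty(\sigma\le t)$;

(ii) $\mathbb P_{h,u}(E_s^c)\le(2/3)^{N(h,u,s)}$;

(iii) $\displaystyle\int\mathbf 1_{\{N<k,\ s\le t\}}e^s\,dm\le11k^2D(\sigma)e^t$ *for every integer $k\ge1$.*

**Proof. Step 1: The events.** Let $\mathcal G_{u,v}$ be generated by the increments of $X$ on $[u,v]$, and put
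$$W_{u,v}=\mathbb P_\infty(\sigma\le v\mid\mathcal G_{u,v}).$$
Let $E_t$ be the event that $W_{u,v}>1/4$ for some rationals $0\le u<v\le t$.

Increments after $v$ are independent of $\mathcal F_v$, so
$$W_{u,v}=\mathbb P_\infty(\sigma\le v\mid\mathcal G_{u,t})\le W_{u,t}.$$
For fixed $t$, the process $u\mapsto W_{u,t}$ is a reverse martingale with mean $\mathbb P_\infty(\sigma\le t)$. Doob's inequality gives (i).

**Step 2: Independent chances.** Call an interval $[u',v]$ with rational endpoints *revealing* for $h$ if $\mathbb P_{h,u'}(\sigma\le v)\ge1/2$. Let $N(h,u,s)$ be the supremum of the number of revealing intervals with disjoint interiors contained in $[u,s]$.

The density $\Lambda^h_{u',v}$ is $\mathcal G_{u',v}$-measurable. For a revealing interval, therefore,
$$\mathbb E_{h,u'}W_{u',v}=\mathbb P_{h,u'}(\sigma\le v)\ge1/2.$$
As $W_{u',v}\le1$, it follows that $\mathbb P_{h,u'}(W_{u',v}>1/4)\ge1/3$. This probability is the same under $\mathbb P_{h,u}$ for every $u\le u'$. Under $\mathbb P_{h,u}$, increments on intervals with disjoint interiors are independent. This proves (ii).

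**Step 3: Few intervals have small $N$.** The law $\mathbb P_{h,u}$ on $\mathcal F_s$ is continuous in $u$ in total variation. Thus $\mathbb P_{h,u}(\sigma<s)>1/2$ implies that $[u,s]$ contains a revealing interval. By (4.2),
$$m\{N=0\}\le2D(\sigma).$$

Suppose that $N(h,u,u+r)<k$ and $r\le1$. Divide $[u,u+r]$ into $k$ equal parts. At least one part has $N=0$. For each $j=0,\dots,k-1$, the substitution $(u',r')=(u+jr/k,\ r/k)$ gives $du\,dr=k\,du'dr'$ and $e^{-u}\le e\cdot e^{-u'}$. Summing over $j$,
$$m\{N<k,\ s\le u+1\}\le2ek^2D(\sigma).\tag{4.3}$$
So triples with $s\le u+1$ contribute at most $2ek^2D(\sigma)e^t$ to (iii).

If $N(h,u,s)<k$ for some $s>u+1$, then $N(h,u,s')<k$ for all $s'\in(u,u+1]$. By (4.3), these pairs $(h,u)$ have $e^{-u}\nu(dh)\,du$-measure at most $2ek^2D(\sigma)$. Since $\int_0^te^sds\le e^t$, they too contribute at most $2ek^2D(\sigma)e^t$. Finally, $4e<11$. □

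### 4.3. The false alarm probability

Assume (H0) and (H1), with $L$ larger than a sufficiently large absolute constant. Fix $A\ge A_0$. Lowering $c$ lowers every $V_s$, so (H1) also holds with delay cost $1/A$. In particular, $D_A\le Ae^{-L}$ by Lemma 3.1. Put
$$\bar D=D_{27A},\qquad t_*=\log(A/\bar D),\qquad b(t)=e^{-t}\,\mathbb E_\infty[I_t\wedge A].$$
Then $0<D_A\le\bar D\le27D_A$ and $t_*\ge L-\log27\ge3L/4$.

**Lemma 4.3.** *We have $\int_0^\infty b(t)\,dt\le\bar D$, and $b(t)\le C\bar D/L$ for $t\ge t_*-L/2$.*

**Proof.** By (2.3),
$$b(t)=\int_0^te^{s-t}\,\mathbb P(\theta\le s<\tau_A)\,ds.\tag{4.4}$$
Integrating in $t$ gives $\int b=D_A$.

Let $r=t_*-3L/4\ge0$. Given $\theta>r$, the observations after $r$ form the model with signal $S_{r+\cdot}$. Its integrated odds are obtained by restricting the first integral in (4.2) to $u>r$, so they are at most $I$. Thus $\tau_A$ stops no later than the rule restarted at $r$. Lemma 3.1 and (H1), applied to the restarted model, give
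$$\int_r^\infty\mathbb P(r<\theta\le s<\tau_A)\,ds\le e^{-r}Ae^{-L}=\bar De^{-L/4}.\tag{4.5}$$

Let $t\ge t_*-L/2$. The range $s\le t-L/8$ contributes at most $e^{-L/8}\bar D$ to (4.4). In the remaining range $s\ge r+L/8$, and Markov's inequality gives
$$\mathbb P(\theta\le r,\ \tau_A>s)\le 8\bar D/L.$$
Together with (4.5), this yields $b(t)\le\bar D\,(e^{-L/8}+8/L+e^{-L/4})$. □

**Proposition 4.4.** *For every $A\ge A_0$,*
$$F_A\le4F_{27A}+C\delta(L)\,D_A/A.\tag{4.6}$$

**Proof.** Apply Lemma 4.2 with $\sigma=\tau_{27A}$. By (2.3),
$$AF_A=\int_0^\infty\psi(t)\,dt,\qquad\text{where }\ \psi(t)=Ae^{-t}\,\mathbb P_\infty(I_t>A).$$
Write $x=t_*-t$, so that $\bar De^t=Ae^{-x}$.

**Step 1: The range $x<\sqrt L$.** Here $\psi(t)\le b(t)\le C\bar D/L$, and also $\psi(t)\le Ae^{-t}=\bar De^x$. Use the first bound for $x\ge-\log L$ and the second for $x<-\log L$. The contribution of this range is at most $C\bar D/\sqrt L$.

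**Step 2: A bound for $x\ge\sqrt L$.** Let $k=\lceil11\log(L+x)\rceil$. Split the first integral in (4.2) as $I_t=I'+I''$, over $\{N<k\}$ and $\{N\ge k\}$ respectively. Then
$$\mathbb P_\infty(I_t>A)\le\mathbb P_\infty(E_t)+\mathbb P_\infty(I'>A/2)+\frac2A\,\mathbb E_\infty[I'';E_t^c].$$

For $s\le t$ we have $E_t^c\subset E_s^c$, so $\mathbb E_\infty[\Lambda^h_{u,s};E_t^c]\le\mathbb P_{h,u}(E_s^c)$. Parts (ii) and (iii) of Lemma 4.2 give
$$\mathbb E_\infty[I'';E_t^c]\le11\bar De^t\sum_{j\ge k}(j+1)^2(2/3)^j\le C\bar De^t(3/4)^k\le\frac{C\bar De^t}{(L+x)^3}.$$

The variable $I'$ is a mixture as in Lemma 4.1, with mass at most
$$M=11k^2\bar De^t=11k^2Ae^{-x}.$$
Since $x\ge\sqrt L$ and $L$ is large, $22k^2\le e^{x/2}$. We may therefore apply Lemma 4.1 with $a=A/2$, $\ell=x/2$ and $R=(L+x)^4$. Using $I'\le I_t$ and Lemma 4.2(i), we obtain
$$\psi(t)\le4Ae^{-t}\,\mathbb P_\infty(\sigma\le t)+C\sqrt{\frac{\log(L+x)}x}\;b(t)+\frac{C\bar D}{(L+x)^3}.\tag{4.7}$$

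**Step 3: Integration.** The first term of (4.7) integrates to at most $4AF_{27A}$, and the last to at most $C\bar D/L^2$.

For $x\ge L/2$ the square root is at most $C\delta(L)$, and $\int b\le\bar D$. For $\sqrt L\le x\le L/2$, Lemma 4.3 bounds the integral of the middle term by
$$\frac{C\bar D}L\int_0^{L/2}\sqrt{\frac{\log L}x}\,dx\le C\delta(L)\bar D.$$
Adding these contributions and using $\bar D\le27D_A$ proves (4.6). □

**Proof of Theorem 3.2.** For bounded $L$ the assertion follows from Lemma 3.1, so let $L$ be large. Set
$$\Gamma=\sup_{A\ge A_0}A^{2/3}F_A.$$
This is finite, since (2.2) and (3.1) give $F_A\le D_A/A\le A^{-1}\log(1+A)$. The identity in (3.1) gives $D_A\le D_{A_0}+3\Gamma A^{1/3}$ for $A\ge A_0$. Multiplying (4.6) by $A^{2/3}$ and taking the supremum, we find
$$\Gamma\le\tfrac49\Gamma+C\delta(L)\big(A_0^{-1/3}D_{A_0}+3\Gamma\big).$$
For large $L$ the terms containing $\Gamma$ can be absorbed on the left. Hence
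$$F_{A_0}\le A_0^{-2/3}\Gamma\le C\delta(L)D_{A_0}/A_0 .$$
This is the first assertion. The second follows from (3.2). □

## 5. Sharpness of the rate

We now prove Theorem 3.5. Here $\lambda=1$ and $A=1/c=e^L$, with $L$ large. The regime path first delivers a burst of information that usually settles the question. When it does not, the odds climb slowly, and the right moment to stop depends on whether more information is imminent.

### 5.1. A model with pulses

A *pulse of size $v$* at time $t$ is an observation $O=v\mathbf 1_{\{\theta\le t\}}+Z$, where $Z$ is an independent standard normal variable. It multiplies the odds $Y$ by $\exp(vO-v^2/2)$. Between pulses nothing is observed and $dY/dt=1+Y$. We take $Y$ to be right-continuous.

Put
$$n_0=\lceil\log L\rceil,\qquad z=\sqrt{\tfrac12\log L},\qquad p=\bar\Phi(z),\qquad\eta=\tfrac12\Phi(-7/2),$$
and define $v>0$ by
$$\log(e^{n_0}-1)+v^2/2=L+zv.$$
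Then $v\sim\sqrt{2L}$ and $p\ge\kappa L^{-1/4}/z$.

Let $(\omega_n)$ be independent fair coins. There is a pulse of size $v$ at $n_0$. For each integer $n>n_0$ there is a pulse of size $1$ at $n$, and another at $n+\eta$ if $\omega_n=1$. Given $\theta<n_0$, the variable $\log Y_{n_0}$ has law $\mathcal N(L+zv,v^2)$. After $\theta$, each unit pulse adds an independent $\mathcal N(\frac12,1)$ variable to $\log Y$.

An *online* observer learns $\omega_n$ at time $n+\eta$. An *informed* observer knows all the coins at time $0$. Both receive their auxiliary randomness at time $0$, and both have the same odds $Y$. Let $\mathcal R(\tau)=AF(\tau)+D(\tau)$, averaged over the coins, and let $U$ be its infimum over informed rules.

**Lemma 5.1.** *For large $L$, we have $U\le2vp/z$.*

**Proof.** Stop at the first integer $n\ge n_0$ with $Y_n\ge A$. The posterior probability of a false alarm is then at most $1/(1+A)$, so $AF\le1$.

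After $\theta\vee n_0$, the increments of $\log Y$ between integers dominate i.i.d. variables with a fixed law, mean at least $1$ and finite variance. By Wald's identity and the uniform bound on the mean overshoot [18], the expected time to climb a distance $y\ge0$ is at most $y+C$.

Given $\theta<n_0$, the expected delay is therefore at most
$$n_0+C+v\,\mathbb E(Z-z)^+\le n_0+C+vp/z.$$
Given $\theta>n_0$, the odds just before $\lceil\theta\rceil$ are at least $1/2$, so the expected delay is at most $L+C$. This case has probability at most $1/L$. Thus $U\le\log L+C+vp/z$, and the last term dominates because $vp/z\ge\kappa L^{1/4}/\log L$. □

**Lemma 5.2.** *For large $L$, every online rule satisfies $\mathcal R(\tau)\ge U+\kappa p$.*

**Proof.** Let $T=\inf\{t:Y_t\ge A/5\}$, and let
$$H=\{T\text{ is an integer greater than }n_0,\ \ 2A\le Y_T\le3A\}.$$

**Step 1: $\mathbb P(H)\ge\kappa p$.** Let $K\ge10$ be a large absolute constant. The event $\{\theta<n_0,\ \log Y_{n_0}<L-K\}$ has probability $(1-e^{-n_0})\bar\Phi(z+K/v)$, which is at least $p/2$ for large $L$. Condition on it, and let $T_1$ be the first time at which $\log Y\ge L-K$. This time is almost surely finite.

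The normal law has an increasing hazard rate. Hence the overshoot at $T_1$ is stochastically at most an $\mathcal N(\frac12,1)$ variable conditioned to be positive. At most one further pulse occurs strictly between $T_1$ and the next integer $n_1>T_1$. Choose $K$ so that, with probability at least $1/2$, the overshoot and the increment at this further pulse are both at most $K/4$ in absolute value.

In that case $\log Y$ stays in $[L-2K,L-3]$ on $[T_1,n_1)$, so $T\ge n_1$. The pulse at $n_1$ then sends $Y$ into $[2A,3A]$ with probability bounded below by an absolute constant.

**Step 2: Two comparisons.** Suppose that $Y_t\le A/5$. Postponing an alarm from $t$ to $t+\log2$ halves the conditional false alarm probability. It lowers the conditional risk by at least
$$\frac A{2(1+Y_t)}-\log2\ge1.\tag{5.1}$$

Suppose instead that $Y_t\ge2A$, that $\tau\ge t$, and that $w=(\tau-t)\wedge1$ is known at time $t$. Stopping at $t$ saves at least $wY_t/(1+Y_t)$ in delay and adds at most $wA/(1+Y_t)$ in false alarm cost. It lowers the conditional risk by at least
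$$w\,\frac{Y_t-A}{1+Y_t}\ge\frac w3.\tag{5.2}$$

**Step 3: An informed improvement.** On $H$, no information arrives during $(T,T+\eta)$. So the online observer already knows at time $T$ whether $\tau<T+\eta$, while $\omega_T$ is still a fair coin. Modify $\tau$ in the following three cases.

(a) If $\tau<T$, wait a further $\log2$. By (5.1), the gain is at least $1$.

(b) Suppose that $H$ occurs, $T\le\tau<T+\eta$ and $\omega_T=1$. Wait for the pulse at $T+\eta$, which costs at most $\eta$. Stop then, unless the new odds are at most $A/5$, in which case wait a further $\log2$. The odds before the pulse are at most $4A$, and the pulse multiplies them by at most $e^{-3}$ with probability at least $2\eta$. Since $4e^{-3}<1/5$, the expected gain is at least $\eta$.

(c) Suppose that $H$ occurs, $\tau\ge T+\eta$ and $\omega_T=0$. Stop at $T$. The informed observer receives no information during $(T,T+1)$, and so knows $(\tau-T)\wedge1$ at time $T$. By (5.2), the gain is at least $\eta/3$.

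The modified time is an informed stopping time. On $H\cap\{\tau\ge T\}$, case (b) or (c) occurs with conditional probability $1/2$. Hence
$$\mathcal R(\tau)-U\ge\mathbb P(\tau<T)+\frac\eta6\,\mathbb P(H,\ \tau\ge T)\ge\frac\eta6\,\mathbb P(H).$$
Step 1 completes the proof. □

### 5.2. Passage to on–off paths

**Proof of Theorem 3.5.** Replace each pulse of size $v'$ at time $t$ by the drift $\mu_0$ on $[t,\ t+(v'/\mu_0)^2)$. For large $\mu_0$, each coin sequence gives an on–off path $\mu$. The probability that $\theta$ lies in one of these intervals tends to zero as $\mu_0\to\infty$, uniformly in the coins. Outside this event, the normalized increments of $X$ over the intervals are exactly the pulses.

An online observer of the pulses can simulate $X$ by adding independent Brownian bridges and increments. The simulation is exact outside the same event. Conversely, an observer of $X$ can imitate any pulse rule with a lag of $(v/\mu_0)^2$.

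Truncating a stopping time at $t_0$ raises its risk $J$ by at most $e^{-t_0}$ and makes the loss bounded. Therefore both translations raise the risk by at most $o(1)$ as $\mu_0\to\infty$, uniformly over rules.

For $\mu_0$ large enough, depending only on $L$, Lemmas 5.1 and 5.2 now give
$$\mathbb E[J_\mu(\tau)-V_\mu]\ge\frac{\kappa p}A,\qquad \mathbb EV_\mu\le\frac{3vp}{Az}$$
for every online rule, where the expectation is over the coins. Thus some path satisfies $J_\mu(\tau)-V_\mu\ge\kappa(z/v)V_\mu$. Since $z/v\sim\delta(L)/2$, the theorem follows. □

## 6. Examples and remarks

### 6.1. Examples

**Example 6.1 (A Markovian drift in one of $d$ coordinates).** Consider (1.1) with $\alpha,\beta,\theta,B$ independent and $\mathbb P(\beta=j)=p_j$. If $\alpha$ is observed, then $Y=\sum_jp_jY^j$, where
$$dY^j_t=\lambda(1+Y^j_t)\,dt+\mu(\alpha_t)Y^j_t\,dX^j_t,\qquad Y^j_0=0.$$
If $\alpha$ is hidden, then $Y=\sum_{j,i}p_jY^{j,i}$, where $Y^{j,i}_0=0$ and
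$$dY^{j,i}_t=\Big(\lambda\mathbb P(\alpha_t=i)+\lambda Y^{j,i}_t+\sum_lq_{li}Y^{j,l}_t\Big)dt+\mu(i)Y^{j,i}_t\,dX^j_t .$$
Corollary 3.3 applies in both cases, with the same constant for all $d$, $m_0$, $Q$, $\mu$ and $(p_j)$.

Theorem 3.2 also covers rare faults with $\lambda\ll c$. Suppose that $\alpha$ is observed and $|\mu(i)|\ge\mu_*>0$ for all $i$. Divide time into blocks of length $\Delta$. Raise an alarm at the end of a block if, for some $j$, the integral of $\operatorname{sgn}\mu(\alpha_t)\,dX^j_t$ over that block exceeds $\mu_*\Delta/2$.

The expected number of complete blocks before $\theta$ is at most $1/(\lambda\Delta)$. Each gives an alarm with probability at most $d\,e^{-\mu_*^2\Delta/8}$. Each complete block after $\theta$ gives an alarm with probability at least $1/2$. The risk is therefore at most
$$3c\Delta+\frac{d\,e^{-\mu_*^2\Delta/8}}{\lambda\Delta}.$$
Taking $\Delta=8\mu_*^{-2}\log(e+d\mu_*^4/(c\lambda))$ gives, for every regime path and every $s$,
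$$V_s\le\frac{32c}{\mu_*^2}\log\Big(e+\frac{d\mu_*^4}{c\lambda}\Big).\tag{6.1}$$
Thus $J(\tau^*)/V\to1$ along every sequence of such models for which the right side tends to zero.

**Example 6.2 (Failure of constant thresholds).** Fix $c$ and $\lambda$, and let $d=1$. Let the observed regime be constant in time, with drift $0$ with probability $q$ and drift $\mu_0$ otherwise. Put $w=qc/\lambda$.

The rule that stops when the posterior probability reaches $1-a$ has false alarm probability exactly $a$, by continuity. In the first regime it stops at time $\lambda^{-1}\log(1/a)$. Whatever $a$ is chosen, its risk is at least
$$a+w\big(\log(1/a)-1\big)\ge w\log(1/w).$$
By (2.2) and (6.1), $V\le w\log(1+\lambda/c)+o(1)$ as $\mu_0\to\infty$. Taking $q$ small and then $\mu_0$ large makes the ratio arbitrarily large.

### 6.2. Final remarks

We have not optimized the constant $C$, and $\delta(L)$ decays slowly. For a particular model, (3.2) gives the nonasymptotic bound $J(\tau^*)-V\le F(\tau^*)$, which can be estimated by simulating $\tau^*$ alone.

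For the exponential delay cost $c\,\mathbb E[e^{\gamma(\tau-\theta)^+}-1]$ of [1], insert the factor $\gamma e^{\gamma(t-u)}$ in the integral defining $Y_t$. The proof of Lemma 3.1 is unchanged, so the factor $2$ and the bound on the excess risk remain valid.

Uniform asymptotic optimality, however, is impossible for this penalty. It is also impossible for the linear penalty when $c/\lambda\to\infty$ and (H1) is dropped. To see both facts, let $r(t)$ be the expected delay cost of the deterministic time $t$, and put $f(t)=e^{-\lambda t}+r(t)$. Let $t_0$ minimize the convex function $f$, and take $g>t_0$ with $r(g)<f(t_0)$.

Compare the paths $\mu\equiv0$ and $\mu=\mu_0\mathbf 1_{[g,\infty)}$. The first has value $f(t_0)$, and the second has value at most $r(g)+o(1)$ as $\mu_0\to\infty$. An online rule stops before $g$ with the same probability on both. According as this probability is at least or at most $1/2$, the rule's ratio on the second or the first path is at least
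$$\frac12+\frac12\min\Big\{\frac{f(t_0)}{r(g)},\ \frac{f(g)}{f(t_0)}\Big\}-o(1).$$

For the linear penalty with $c/\lambda\to\infty$, choosing $r(g)=1/2$ makes this tend to $5/4$. For the exponential penalty with $c\to0$, take $g=t_0+s$. The two quotients tend to
$$\frac{(\lambda+\gamma)e^{-\gamma s}}\lambda\qquad\text{and}\qquad\frac{\gamma e^{-\lambda s}+\lambda e^{\gamma s}}{\lambda+\gamma},$$
and both exceed $1$ for small $s>0$.

Finally, our theorems do not cover drifts that depend on the time elapsed since the change, or regimes whose switching rates depend on $X$.
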